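# Worst-case limits of SOR methods with arbitrary orderings and relaxation parameters in [0, 2]

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many variants of the SOR method try to gain speed from additional parameters, backward sweeps or new orderings. We study all methods that solve a consistent symmetric positive semidefinite system by relaxing one block at a time, with a scalar parameter in $[0,2]$ at each step. Suppose that there are $s\ge3$ blocks of unrestricted size, and that the positive eigenvalues of the block-diagonally scaled matrix are at least $\lambda$. We prove that the optimal worst-case number of steps for reducing the energy error by a factor $\varepsilon$ is
$$(1+o(1))\,\frac{s-2}{2\lambda}\,\ln\frac1\varepsilon\qquad(\lambda,\varepsilon\to0),$$
even if the blocks and parameters are chosen with knowledge of the solution. A simple randomized method attains this number in mean square. For three blocks, the same order is needed on positive definite matrices. For point relaxation, we construct positive definite matrices with five nonzeros per row, condition number $\kappa$, and order $n$ exponential in $\kappa$. On these, every schedule that is independent of the initial error needs $\Omega(n\kappa/\log^2\kappa)$ updates to halve the error, even if it is designed for the matrix.

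**Keywords:** SOR method; Saddle-point problems; Ordering; Relaxation parameters; Kaczmarz method; Lower bounds

## 1 Introduction

We start from the saddle-point system
$$\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}=\begin{pmatrix}p\\q\end{pmatrix},\tag{1.1}$$
with $A\in\mathbb R^{m\times m}$ symmetric positive definite and $B\in\mathbb R^{m\times n}$. The system is assumed consistent, but $B$ may be rank deficient. Eliminating $y$ gives
$$Sz=g,\qquad S=B^TA^{-1}B,\quad g=B^TA^{-1}p-q.\tag{1.2}$$
Every consistent symmetric positive semidefinite system arises in this way.

Golub, Wu and Yuan [6] applied over-relaxation to the two block rows of (1.1). Bai, Parlett and Wang [2] used a separate parameter for each row. For nonsingular $S$, their GSOR method has the optimal convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the condition number of the preconditioned Schur complement. Wen, Wu and Guan [21] combined further splitting parameters with a diagonal relaxation matrix and with forward and backward sweeps. Their paper suggests a basic question. How much speed can be obtained from the choice of parameters and sweeps alone, and how much depends on having exactly two blocks?

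We study this question for relaxation applied to (1.2). With two blocks, Young [22] showed that over-relaxation reduces the number of sweeps from order $\kappa$ to order $\sqrt\kappa$. Fält and Giselsson [5] and Peng and Yin [16] obtained optimal parameters for related two-block iterations. Kahan [9] and Varga [20] extended part of Young's theory under sign conditions on the matrix.

For general matrices, Oswald [14], Sun and Ye [19], and Yu and Diakonikolas [23] proved worst-case lower bounds for cyclic orderings, and Oswald and Zhou [15] studied the benefit of reordering. The standard estimate for randomized relaxation [7, 10, 18] gives $(2s/\lambda)\ln(1/\varepsilon)$ steps for $s$ blocks, with $\lambda$ as below. That estimate is best at $\omega=1$, although over-relaxation is observed to help [12]. None of these results limits what can be achieved by optimizing the entire sequence of blocks and parameters.

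This paper gives such limits for parameters in $[0,2]$, which is exactly the range in which a step never increases the energy error.

* **Block relaxation (Theorem 3.4).** Let $S$ have $s\ge3$ blocks of unrestricted size and a positive definite block diagonal $D$. Let the positive eigenvalues of $D^{-1}S$ be at least $\lambda$. The optimal worst-case number of steps is asymptotic to $\frac{s-2}{2\lambda}\ln\frac1\varepsilon$ as $\lambda,\varepsilon\to0$. The lower bound covers every adaptive rule. Its leading coefficient vanishes precisely in Young's case $s=2$.
* **Definite matrices (Theorem 3.5).** The matrices that give this sharp constant are singular. For three blocks, the order $\lambda^{-1}\ln(1/\varepsilon)$ is also necessary on positive definite matrices.
* **Point relaxation (Theorem 3.7).** On certain very large sparse positive definite matrices, $\Omega(n\kappa/\log^2\kappa)$ single updates are necessary. The order, visiting frequencies and parameters may depend arbitrarily on the matrix, but not on the initial error. For a fixed error reduction, randomized Gauss–Seidel is therefore worst-case optimal in this class up to a factor $O(\log^2\kappa)$.

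Section 2 describes the methods, and Sect. 3 contains the proofs. Section 4 illustrates the bounds, and Sect. 5 records what is left unsettled.

## 2 Methods

Partition $S=(S_{ij})_{i,j=1}^s$, and assume that $D=\operatorname{diag}(S_{11},\dots,S_{ss})$ is positive definite. Fix a solution $z_*$ of (1.2). The error $x_t=z_t-z_*$ is measured in the energy seminorm $\|x\|_S=(x^TSx)^{1/2}$.

For $0<\lambda\le1$, let $\mathcal S(s,\lambda)$ be the class of all such partitioned positive semidefinite matrices, of any order, for which every positive eigenvalue of $D^{-1}S$ is at least $\lambda$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, and $\delta_i$ for a coordinate vector.

### 2.1 The free SOR method

**The free SOR method**

Start from $z_0$. At step $t=1,2,\dots$, select a block $i=i_t$ and a parameter $\omega_t\in[0,2]$, and set
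$$(z_t)_i=(z_{t-1})_i+\omega_tS_{ii}^{-1}(g-Sz_{t-1})_i,\qquad (z_t)_j=(z_{t-1})_j\quad(j\ne i).$$

We call the sequence $(i_t,\omega_t)$ a *schedule*. If every block is a single unknown, we speak of *point relaxation*.

**Remark** This class contains SOR in any ordering, SSOR, and randomized, reshuffled and greedy relaxation. With point relaxation it contains sweeps with arbitrary, varying diagonal relaxation matrices whose entries lie in $[0,2]$. The SOR-like methods of [2, 6, 21] are not in the class, because they carry $y$ as an additional vector.

### 2.2 The non-repeating SOR method (NRSOR)

**The NRSOR method**

Let $s\ge2$. Start from $z_0$ and any index $i_0$. At step $t$, draw $i_t$ uniformly from the $s-1$ indices different from $i_{t-1}$, and relax this block with
$$\omega=\frac{2}{1+\sqrt\lambda}.$$

**Remark** For $s=2$ this is ordinary block SOR. For $s\ge3$, the exclusion of immediate repetitions is analogous to the non-backtracking rule for random walks [1].

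### 2.3 The projection form

Write $S=C^TC$ with $C=(C_1,\dots,C_s)$, and put
$$P_i=C_iS_{ii}^{-1}C_i^T,\qquad R_i=I-2P_i,\qquad H=\sum_{i=1}^sP_i.$$
Each $P_i$ is an orthogonal projection and each $R_i$ is a reflection. The vectors $v_t=Cx_t$ satisfy $\|v_t\|=\|x_t\|_S$ and
$$v_t=(I-\omega_tP_{i_t})v_{t-1},\qquad \|v_t\|^2=\|v_{t-1}\|^2-\omega_t(2-\omega_t)\|P_{i_t}v_{t-1}\|^2.\tag{2.1}$$
Thus the results also apply to relaxed alternating projections and to the Kaczmarz method.

The matrices $H=CD^{-1}C^T$ and $D^{-1}S$ have the same nonzero eigenvalues. Hence $S\in\mathcal S(s,\lambda)$ if and only if $H\succeq\lambda I$ on the range of $C$. Conversely, any nonzero orthogonal projections $P_1,\dots,P_s$ occur in this way: let the columns of $C_i$ be an orthonormal basis of the range of $P_i$.

## 3 Convergence analysis

The first lemma lets us remove the parameters from the lower bounds.

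**Lemma 3.1** *If $\omega_1,\dots,\omega_N\in[0,2]$, then $(I-\omega_NP_{i_N})\cdots(I-\omega_1P_{i_1})$ is a convex combination of products of at most $N$ of the reflections $R_i$.*

*Proof* Write $I-\omega P_i=(1-\frac\omega2)I+\frac\omega2R_i$ and expand the product. □

### 3.1 Block relaxation

**Theorem 3.2** *Let $s\ge2$ and $S\in\mathcal S(s,\lambda)$, and put*
$$\Lambda=\frac{(s-2)(1+\lambda)}{4\lambda}+\frac{s+2}{2\sqrt\lambda}.$$
*For every $N\ge0$, the NRSOR method satisfies*
$$\mathbb E\|x_N\|_S^2\le\exp(1-N/\Lambda)\,\|x_0\|_S^2.$$

*Proof* We work on the range of $C$. As in the analysis of accelerated Kaczmarz methods [11], we use the auxiliary norm $|v|^2=\langle v,H^{-1}v\rangle$.

Suppose that $w=\sum_iw_i$ with $w_i$ in the range of $P_i$. The Cauchy–Schwarz inequality gives
$$|w|^2=\sum_i\langle w_i,P_iH^{-1}w\rangle\le\Big(\sum_i\|w_i\|^2\Big)^{1/2}|w|,$$
so that
$$\Big|\sum_iw_i\Big|^2\le\sum_i\|w_i\|^2.\tag{3.1}$$

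Define
$$h=\frac{\omega}{s-\omega},\qquad \beta=\frac{h(s-2+\omega)}{2-\omega},\qquad V(v,i)=|v+hP_iv|^2-h^2\|P_iv\|^2+\beta\|v\|^2.$$
Since $\beta\ge h^2$, we have $V\ge0$. By (3.1), $|v+hP_iv|\le\lambda^{-1/2}\|v\|+h\|P_iv\|$. Our choice of $\omega$ gives
$$\frac1h=\frac{s-2+s\sqrt\lambda}{2},\qquad \frac\beta h=\frac{s-2+s/\sqrt\lambda}{2}.$$
Consequently,
$$0\le V(v,i)\le\Big(\frac1\lambda+\frac{2h}{\sqrt\lambda}+\beta\Big)\|v\|^2=2h\Lambda\|v\|^2.\tag{3.2}$$

Let $(v,i)$ be the current state, let $j\ne i$ be the next index, and let $v'=v-\omega P_jv$. Put $u=v+hP_iv$ and $u'=v'+hP_jv'$. From $\omega+h(\omega-1)=h(s-1)$ we obtain
$$u'-u=-h\big(P_iv+(s-1)P_jv\big),\qquad \mathbb E_j(u'-u)=-hHv.$$
Since $j\ne i$, we may apply (3.1) to $u'-u$. This gives
$$\begin{aligned}\mathbb E_j|u'|^2&=|u|^2-2h\langle u,v\rangle+\mathbb E_j|u'-u|^2\\&\le|u|^2-2h\|v\|^2-h^2\|P_iv\|^2+h^2(s-1)^2\,\mathbb E_j\|P_jv\|^2.\end{aligned}$$
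Now use (2.1), the relation $P_jv'=(1-\omega)P_jv$, and the identity
$$h^2\big((s-1)^2-(\omega-1)^2\big)=\beta\omega(2-\omega).$$
All terms containing $\|P_jv\|^2$ cancel, and we are left with
$$\mathbb E_jV(v',j)\le V(v,i)-2h\|v\|^2.\tag{3.3}$$

Set $a_t=\mathbb E\|v_t\|^2$ and $\phi_t=\mathbb EV(v_t,i_t)/(2h)$. By (3.2) and (3.3),
$$0\le\phi_t\le\Lambda a_t,\qquad \phi_{t+1}\le\phi_t-a_t.$$
Hence $\phi_t\le\Lambda\exp(-t/\Lambda)a_0$. The sequence $a_t$ is nonincreasing by (2.1). With $M=\lceil\Lambda\rceil$ and $N\ge M-1$, it follows that
$$Ma_N\le\sum_{t=N-M+1}^Na_t\le\phi_{N-M+1}\le\Lambda\exp(1-N/\Lambda)a_0.$$
For $N<M-1$, the assertion follows from $a_N\le a_0$. □

The matching lower bound rests on Haagerup's positive definite function $\gamma^{\text{word length}}$ [8]; see [3] for groups generated by reflections. The next lemma is a finite version of the associated representation on a tree, in the manner of Pytlik and Szwarc [17]. We verify the required properties directly.

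**Lemma 3.3** *Let $s\ge3$, $0<\gamma<1$ and $d\ge2$. There are symmetric orthogonal matrices $R_1,\dots,R_s$, all different from $I$, and a unit vector $v_0$ with the following properties.*

(i) *$\sum_iR_i\preceq\vartheta I$, where $\vartheta=(s-1)\gamma+1/\gamma$.*

(ii) *If $N\le d$ and $U$ is a product of at most $N$ of these matrices, then $\langle v_0,Uv_0\rangle\ge\gamma^N$.*

*Proof* Call a word in the letters $1,\dots,s$ *reduced* if no two adjacent letters agree. Index the coordinates by the reduced words $w$ of length $|w|\le d$, including the empty word $o$. Put $r=\sqrt{1-\gamma^2}$, and define $R_i$ as follows:

* $R_i\delta_o=\gamma\delta_o+r\delta_i$ and $R_i\delta_i=r\delta_o-\gamma\delta_i$;
* $R_i$ exchanges $\delta_w$ and $\delta_{iw}$ if $1\le|w|<d$ and $w$ does not begin with $i$;
* $R_i\delta_w=-\delta_w$ if $|w|=d$ and $w$ does not begin with $i$.

These rules cover every coordinate exactly once, and $R_i$ is symmetric and orthogonal.

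(i) The matrix $J=\sum_iR_i$ has nonnegative off-diagonal entries. Let $\alpha=1/((s-1)\gamma)$, and define a positive vector $f$ by $f_o=s\gamma/r$ and $f_w=\alpha^{|w|-1}$ for $w\ne o$. Then
$$\begin{aligned}(Jf)_o&=s\gamma f_o+sr=\vartheta f_o,\\(Jf)_w&=rf_o-\gamma+(s-1)\alpha=\vartheta f_w&&(|w|=1),\\(Jf)_w&=\big(\alpha^{-1}+(s-1)\alpha\big)f_w=\vartheta f_w&&(1<|w|<d),\\(Jf)_w&=\big(\alpha^{-1}-(s-1)\big)f_w\le\vartheta f_w&&(|w|=d).\end{aligned}$$
Apply $2v_av_b\le(f_b/f_a)v_a^2+(f_a/f_b)v_b^2$ to the off-diagonal terms of $v^TJv$. We get
$$v^TJv\le\sum_a\frac{(Jf)_a}{f_a}v_a^2\le\vartheta\|v\|^2.$$

(ii) Take $v_0=\delta_o$. Since $R_i^2=I$, we may write $U=R_{i_t}\cdots R_{i_1}$ with a reduced word of length $t\le N$. By induction on $t$,
$$R_{i_t}\cdots R_{i_1}\delta_o=\gamma^t\delta_o+r\sum_{j=1}^t\gamma^{j-1}\delta_{i_t\cdots i_j}.$$
Indeed, all words in the sum begin with $i_t$, so the next reflection simply prefixes its own letter to them. Thus $\langle v_0,Uv_0\rangle=\gamma^t\ge\gamma^N$. □

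Let $N_s(\lambda,\varepsilon)$ be the least $N$ such that, for every $S\in\mathcal S(s,\lambda)$ and every initial error, some schedule of length $N$ gives $\|x_N\|_S\le\varepsilon\|x_0\|_S$. The schedule is chosen after the matrix and the error are known.

**Theorem 3.4** *Let $s\ge3$ and $0<\lambda\le1/12$, and put $\Gamma=\frac{s-2}{2\lambda}-3$. For every $N$ there are $S\in\mathcal S(s,\lambda)$ and $x_0$ with $\|x_0\|_S=1$ such that every schedule satisfies*
$$\|x_N\|_S\ge\exp(-N/\Gamma).$$
*Consequently, for $0<\varepsilon<1$,*
$$\Gamma\ln\frac1\varepsilon\le N_s(\lambda,\varepsilon)\le\Big\lceil2\Lambda\ln\frac1\varepsilon+\Lambda\Big\rceil.\tag{3.4}$$
*In particular, uniformly in $s\ge3$,*
$$N_s(\lambda,\varepsilon)=(1+o(1))\frac{s-2}{2\lambda}\ln\frac1\varepsilon\qquad(\lambda,\varepsilon\to0).$$

*Proof* Put $\tau=1/\Gamma$. The assumptions give $\Gamma\ge1/(4\lambda)$, so $\tau\le4\lambda$. Apply Lemma 3.3 with $\gamma=1/(1+\tau)$ and $d=\max(N,2)$, and set $P_i=(I-R_i)/2$. Then $H\succeq\frac12(s-\vartheta)I$, where
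$$\frac{s-\vartheta}{2}=\frac{s-2-\tau}{2(\Gamma+1)}=\lambda\,\frac{s-2-\tau}{s-2-4\lambda}\ge\lambda.$$
By Sect. 2.3, these projections come from a matrix $S=C^TC\in\mathcal S(s,\lambda)$. Since $H$ is positive definite, $v_0=Cx_0$ for some $x_0$. For every schedule, Lemmas 3.1 and 3.3 give
$$\|x_N\|_S\ge\langle v_0,v_N\rangle\ge\gamma^N\ge\exp(-N/\Gamma).$$
This proves the lower bound in (3.4). The upper bound follows from Theorem 3.2, because some realization of NRSOR is at least as good as the mean. □

The matrix just constructed is singular, and its order is exponential in $N$. At the cost of the sharp constant, both features can be removed. The proof starts from the maximum principle that Narayanan [13] used for averaging across a sparse cut. An analytic continuation argument then supplies the factor $\ln(1/\varepsilon)$.

**Theorem 3.5** *Let $0<\lambda\le1/42$ and $N\ge1$. There are a positive definite $S\in\mathcal S(3,\lambda)$ of order at most $(N+1)/(3\lambda)$, with at most five nonzeros per row, and an initial error $x_0\neq0$ such that every schedule satisfies*
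$$\|x_N\|_S\ge\tfrac19\exp(-1120\,\lambda N)\,\|x_0\|_S.$$

*Proof* Join the roots of two complete binary trees of depth $d\ge2$ by an edge labelled $*$. The resulting tree has $\nu=2^{d+2}-2\ge14$ vertices. Choose $d$ maximal with $3\nu\le1/\lambda$; then $\nu\ge1/(7\lambda)$.

Let $F$ be the oriented vertex-edge incidence matrix, with columns $b_e$. Let $\sigma$ equal $1$ on one half of the tree and $-1$ on the other, with the signs chosen so that $F^T\sigma=2\delta_*$. A proper colouring of the edges with three colours defines the blocks. Consider
$$S_\zeta=F^TF+\zeta\delta_*\delta_*^T,\qquad0\le\zeta\le1.$$
Its block diagonal is a diagonal matrix with entries at most $3$.

For any $x$, the entry $x(e)$ is, up to sign, the sum of the entries of $Fx$ over the subtree below $e$. For $e=*$ we use one of the two halves. The sizes of those subtrees that contain a given vertex add up to at most $\nu$. The Cauchy–Schwarz inequality therefore gives $\|x\|^2\le\nu\|Fx\|^2$. Thus $S_\zeta$ is positive definite and belongs to $\mathcal S(3,\lambda)$.

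With an error $x$ associate the vector $\pi=Fx+\frac\zeta2x(*)\sigma$, so that $F^T\pi=S_\zeta x$. Put $\xi=\zeta/(2+\zeta)$. A block step consists of point relaxations of all edges of one colour. These act on $\pi$ by
$$\pi\mapsto\Big(I-\frac\omega2b_eb_e^T\Big)\pi\quad(e\ne*),\qquad \pi\mapsto\Big(I-\frac\omega2b_*b_*^T\Big)\pi-\frac{\omega\xi}2(b_*^T\pi)(\sigma-b_*).\tag{3.5}$$

Take $x_0=S_\zeta^{-1}F^T\sigma$. Then $\pi_0=\sigma$, because $\pi_0-\sigma$ lies in the kernel of $F^T$ and has sum zero. Fix a schedule of length $N$, and put $\Phi=\sigma^T\pi_N/\nu$. We have $\sigma^T\pi=(2+\zeta\nu/2)x(*)$ and $x_0^TS_\zeta x=2x(*)$. Hence
$$|\Phi|=\frac{|x_0^TS_\zeta x_N|}{x_0^TS_\zeta x_0}\le\frac{\|x_N\|_{S_\zeta}}{\|x_0\|_{S_\zeta}}.\tag{3.6}$$

By (3.5), $\Phi$ is a real polynomial of degree at most $N$ in $\xi$, and we now allow complex $\xi$. The matrices $I-\frac\omega2b_eb_e^T$ are stochastic, and $\|\sigma-b_*\|_\infty=1$. Therefore $|\Phi|\le(1+2|\xi|)^N$. Let $a=2/(\nu-2)$. At $\xi=-a$, all the maps (3.5) preserve $\sigma^T\pi$, so $\Phi=1$.

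Substitute $\xi=a(1+t)$ and $t=(w+w^{-1})/2$, and write
$$\Phi=\sum_{|j|\le N}c_jw^j,\qquad c_{-j}=c_j,\qquad K=\Big(\sum_jc_j^2\Big)^{1/2}.$$
On $|w|=64$ we have $|\xi|\le34a$, and so $|\Phi|\le M:=\exp(68aN)$. Cauchy's estimate gives $|c_j|\le M\,64^{-|j|}$. Together with $|c_j|\le K$, this yields $|c_j|\le\sqrt{KM}\,8^{-|j|}$. The point $\xi=-a$ corresponds to $w=-(2+\sqrt3)$. Consequently,
$$1\le\sum_j|c_j|4^{|j|}\le3\sqrt{KM}.$$
Since $68a\le160/\nu\le1120\lambda$, we conclude that $K\ge\frac19\exp(-1120\lambda N)$.

Values $t\in[-1,1]$ correspond to values $\zeta\in[0,1]$. Let $S$ be the direct sum of the matrices $S_\zeta$ belonging to the $N+1$ Chebyshev nodes, with blocks given by the three colours. Normalize the initial error to have unit energy in each summand. Neither $S$ nor this error depends on the schedule. By Gauss–Chebyshev quadrature, the mean of $\Phi^2$ over the nodes is $K^2$. The theorem now follows from (3.6). □

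### 3.2 Point relaxation

A point schedule has much more freedom than a block schedule. It can concentrate its work on a few unknowns, such as the edge $*$ above, and it can exploit any submatrix to which Young's theory applies. To bound its total work, we need an estimate for long products of small rotations.

For a skew-symmetric matrix $X$, let $\operatorname{Cay}(X)=(I-X/2)^{-1}(I+X/2)$. This matrix is orthogonal. The next proof combines the dyadic decomposition of partial sums, familiar from the Rademacher–Menshov inequality, with a dimension count. The resulting logarithmic factor depends on neither the length of the product nor the order of the matrices.

**Lemma 3.6** *Let $k=2^\ell$ with an integer $\ell\ge1$, and let $\theta=k^{-1/2}$. Let $X_1,\dots,X_N$ be skew-symmetric matrices with entries in $\{0,\pm1\}$, each having at most three nonzero rows and four nonzero entries. Let $T_i$ be the set of times $t$ at which row $i$ of $X_t$ is nonzero. Assume that, for all $i,j$,*
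$$\Big|\sum_{t\in\mathcal T}X_t(i,j)\Big|\le1\tag{3.7}$$
*whenever the interval $\mathcal T$ contains at most $k$ elements of each of $T_i$ and $T_j$. Then $G=\operatorname{Cay}(\theta X_N)\cdots\operatorname{Cay}(\theta X_1)$ satisfies*
$$\|G-I\|_F^2\le166\,(\ell+1)^2\,\frac Nk.$$

*Proof* For a starting vector $v^0$, put $v^t=\operatorname{Cay}(\theta X_t)v^{t-1}$. Then
$$v^t-v^{t-1}=\theta X_t\bar v^{\,t},\qquad\bar v^{\,t}=\tfrac12(v^t+v^{t-1}).\tag{3.8}$$
In particular, coordinate $i$ changes only at times in $T_i$.

Number the elements of each $T_i$ by $0,1,2,\dots$ in increasing order. For $0\le r\le\ell$ and $a\ge0$, the *run* $(i,r,a)$ consists of the elements whose numbers lie in $[a2^r,(a+1)2^r)$. We call $r$ its level. Empty runs are discarded, and runs with different labels are regarded as different. Each element of $T_i$ lies in exactly $\ell+1$ runs of $i$.

For a run $J=(j,r,a)$, define
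$$\xi_J=\sum_{t\in J}(v_j^t-v_j^{t-1}),\qquad\eta_J=\eta'_J+\eta''_J+\eta'''_J.$$
The three summands are zero except in the following cases:

* if $r=\ell$, then $\eta'_J$ is the value of coordinate $j$ just before $J$;
* if $r<\ell$ and $a$ is odd, then $\eta''_J=\xi_{(j,r,a-1)}$;
* if $r=0$, then $\eta'''_J=\xi_J/2$.

The vectors $\xi$ and $\eta$ depend linearly on $v^0$, and
$$\|\eta\|\le\|\eta'\|+\tfrac32\|\xi\|.\tag{3.9}$$

Let $t\in T_j$. By binary expansion of the number of $t$, the earlier elements of its level-$\ell$ run form the disjoint union of the runs $(j,r,a-1)$ for which $t\in(j,r,a)$, $r<\ell$, and $a$ is odd. Hence $\bar v_j^{\,t}$ is the sum of $\eta_J$ over all runs $J$ of $j$ that contain $t$. Substituting in (3.8), we obtain
$$\xi=\theta W\eta,\qquad W_{LJ}=\sum_{t\in L\cap J}X_t(i,j),\tag{3.10}$$
where $L$ is a run of $i$ and $J$ is a run of $j$.

The sum defining $W_{LJ}$ equals the sum of $X_t(i,j)$ over the interval $[\min L,\max L]\cap[\min J,\max J]$. Condition (3.7) applies to this interval, so
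$$W_{LJ}^2\le|W_{LJ}|\le\sum_{t\in L\cap J}|X_t(i,j)|.$$
Each nonzero entry of each $X_t$ is counted for $(\ell+1)^2$ pairs of runs. Therefore
$$w:=\|\theta W\|_F^2\le4(\ell+1)^2N/k.$$

Let $\mathcal V$ be the subspace of starting vectors that satisfy two sets of linear conditions:

(a) $\eta'_J=0$ for every level-$\ell$ run of every index $j$ with $|T_j|>k$;

(b) $\eta$ is orthogonal to all right singular vectors of $\theta W$ whose singular values exceed $1/3$.

Since $\sum_j|T_j|\le3N$, there are at most $6N/k$ conditions in (a). There are at most $9w$ in (b). Thus $\operatorname{codim}\mathcal V\le6N/k+9w$.

Let $v^0\in\mathcal V$. An index with $|T_j|\le k$ has at most one run of level $\ell$, so (a) gives $\|\eta'\|\le\|v^0\|$. Condition (b) and (3.10) give $\|\xi\|\le\|\eta\|/3$. By (3.9),
$$\|\eta\|\le2\|v^0\|.$$
Moreover, by (a), whenever $T_j$ is nonempty the difference $v_j^N-v_j^0$ equals $\xi_J$ for the last level-$\ell$ run $J$ of $j$. Hence
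$$\|(G-I)v^0\|\le\|\xi\|=\|\theta W\eta\|.$$

The map $v^0\mapsto\eta$ has norm at most $2$ on $\mathcal V$. The restriction of $G-I$ to $\mathcal V$ therefore has squared Frobenius norm at most $4w$. On $\mathcal V^\perp$ we use $\|G-I\|\le2$. Altogether,
$$\|G-I\|_F^2\le4w+4\Big(\frac{6N}k+9w\Big)\le\big(160(\ell+1)^2+24\big)\frac Nk.$$
As $\ell\ge1$, this proves the lemma. □

Cubic graphs of girth greater than $k$ exist with $2^{O(k)}$ vertices [4]. Passing to the bipartite double cover makes such a graph bipartite without decreasing its girth.

**Theorem 3.7** *Let $k=2^\ell$ with an integer $\ell\ge1$. Let $F$ be the oriented vertex-edge incidence matrix of a bipartite cubic graph with $n$ edges and girth greater than $k$. Put*
$$S=\frac1kI+F^TF,\qquad N_0=\frac{nk}{10^4(\ell+1)^2}.$$
*Then $S$ is positive definite, has five nonzeros per row, and has condition number $\kappa=6k+1$. Let $T$ be the error propagation matrix of any $N$ point relaxations with parameters in $[0,2]$, where $1\le N\le N_0$. Then:*

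(i) *If $x$ is uniformly distributed on the unit sphere of $\ker F$, then*
$$\mathbb E\,\frac{\|Tx\|_S}{\|x\|_S}\ge\frac{39}{40}.$$

(ii) *$\rho(T)\ge1-4N/N_0$.*

*Proof* The graph has $\nu=2n/3$ vertices, so $\dim\ker F\ge n/3$. Since it is bipartite and cubic, the largest eigenvalue of $F^TF$ is $6$. Each edge meets four others. This proves the assertions about $S$.

Put $\theta=k^{-1/2}$ and $C=\binom{\theta I}{F}$, so that $S=C^TC$. We work in $\mathbb R^n\oplus\mathbb R^\nu$, which has one coordinate for each edge and one for each vertex. Regard the columns $b_e$ of $F$ as vectors in this space. The reflection belonging to the unknown $e$ is
$$R_e=I-\frac{2}{2+\theta^2}(\theta\delta_e+b_e)(\theta\delta_e+b_e)^T.$$
Let $\Sigma_e=I-b_eb_e^T$, which exchanges the coordinates of the two endpoints of $e$. Let $Y_e=b_e\delta_e^T-\delta_eb_e^T$. We claim that
$$R_e=\Sigma_e\operatorname{Cay}(\theta Y_e).\tag{3.11}$$

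To verify this, put $v'=\Sigma_eR_ev$ and $\tau=2(\theta v_e+b_e^Tv)/(2+\theta^2)$. Then
$$v'-v=-\theta\tau\delta_e+(\tau-b_e^Tv)b_e.$$
The midpoint $\bar v=(v+v')/2$ satisfies $b_e^T\bar v=\tau$ and $\theta\bar v_e=\theta v_e-\theta^2\tau/2=\tau-b_e^Tv$. Thus $v'-v=\theta Y_e\bar v$, which is (3.11).

Consider any product $U=R_{e_M}\cdots R_{e_1}$ with $M\le N_0$. Set $\Pi_0=I$, $\Pi_t=\Sigma_{e_t}\cdots\Sigma_{e_1}$ and $X_t=\Pi_{t-1}^TY_{e_t}\Pi_{t-1}$. By (3.11),
$$U=\Pi_MG,\qquad G=\operatorname{Cay}(\theta X_M)\cdots\operatorname{Cay}(\theta X_1).$$

Place a token on each vertex, labelled by that vertex. At time $t$, exchange the tokens at the endpoints of $e_t$. For a token $u$ and an edge $e$, the entry $X_t(u,e)=-X_t(e,u)$ is nonzero exactly when $u$ crosses $e$ at time $t$. It then equals $\pm1$, according to the direction of the crossing. All other entries vanish, so $X_t$ has three nonzero rows and four nonzero entries.

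A token that makes at most $k$ moves traverses a tree, because the girth exceeds $k$. During these moves, its crossings of any fixed edge alternate in direction. This proves (3.7), and Lemma 3.6 gives
$$\|G-I\|_F^2\le166\cdot10^{-4}n\le n/60.\tag{3.12}$$

(i) For $x\in\ker F$, the unit vector $v=Cx/\|Cx\|$ has zero vertex coordinates, so it is fixed by $\Pi_M$. Since $G$ is orthogonal,
$$\langle v,Uv\rangle=\langle v,Gv\rangle=1-\tfrac12\|(G-I)v\|^2.$$
For random $x$, the vector $v$ is uniform on the unit sphere of a subspace of dimension at least $n/3$. By (3.12),
$$\mathbb E\langle v,Uv\rangle\ge1-\frac12\cdot\frac3n\cdot\frac n{60}=\frac{39}{40}.$$
By Lemma 3.1, $CT=\widehat TC$, where $\widehat T$ is a convex combination of such products $U$. Assertion (i) follows from $\|\widehat Tv\|\ge\langle v,\widehat Tv\rangle$.

(ii) The permutation matrix $\Pi_M$ fixes all $n$ edge coordinates, so its trace is at least $n$. By (3.12),
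$$\operatorname{tr}U\ge n-\sqrt{n+\nu}\,\|G-I\|_F\ge\frac{5n}6.$$
The same bound holds for $\widehat T$. This matrix is similar to $T$ on the range of $C$, and is the identity on the orthogonal complement, which has dimension $\nu$. Hence $\operatorname{tr}T\ge5n/6-\nu=n/6$, and so $\rho(T)\ge1/6$.

The argument also applies to $T^j$ with $j=\lfloor N_0/N\rfloor\ge N_0/(2N)$. Therefore
$$\rho(T)\ge6^{-1/j}\ge1-\frac{2N\ln6}{N_0}\ge1-\frac{4N}{N_0}.\qquad\square$$

**Remark** Part (i) holds for every schedule, so it also holds for random schedules that are independent of the initial error. Unlike Theorems 3.4 and 3.5, it does not cover rules that inspect the residual. The girth condition forces $n$ to be at least exponential in $\kappa$.

## 4 Examples

The figures in this section are evaluations of the proved bounds. No computer experiments are reported.

**Example 4.1** Take $\lambda=10^{-4}$. Table 1 lists the coefficient of $\ln(1/\varepsilon)$ in three bounds on the number of block steps.

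**Table 1** Coefficients of $\ln(1/\varepsilon)$ for the class $\mathcal S(s,10^{-4})$

| $s$ | Lower bound $\Gamma$ for every schedule | Upper bound $2\Lambda$ for NRSOR | Standard randomized bound $2s/\lambda$ |
|---|---|---|---|
| 2 | – | 400 | 40,000 |
| 3 | 4,997 | 5,500.5 | 60,000 |
| 4 | 9,997 | 10,601 | 80,000 |
| 10 | 39,997 | 41,204 | 200,000 |

For $s\ge3$ and $\lambda\to0$, the NRSOR bound improves the standard one by the factor $4s/(s-2)$. Theorem 3.4 shows that no schedule can improve the leading term further on this class.

**Example 4.2** Let $S$ be the matrix of Theorem 3.7, with $k$ large. Part (ii), with $N=n$ or $N=2n$, gives
$$\rho\ge1-O\Big(\frac{\log^2\kappa}{\kappa}\Big)$$
for SOR and SSOR, in every ordering and with every diagonal relaxation matrix whose entries lie in $[0,2]$. By part (i), any nonstationary schedule that is independent of the initial error needs $\Omega(n\kappa/\log^2\kappa)$ updates to halve that error. Theorem 3.2, with $s=n$ and $\lambda=1/(2k+1)$, shows that $O(n\kappa)$ updates suffice in mean square.

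The same matrix is the Schur complement of the sparse system (1.1) with $A=I$ and $B=\binom{\theta I}{F}$. On that system, GSOR has the convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ at a cost of $O(n)$ operations per iteration [2]. Passing to the two-block saddle-point form thus gives a speed that no ordering or relaxation matrix with entries in $[0,2]$ can give on $S$ itself.

## 5 Concluding remark

For three or more blocks and parameters in $[0,2]$, the best possible schedule improves the standard randomized Gauss–Seidel bound only by a constant factor in the worst case. On the semidefinite class we have determined this factor asymptotically, and NRSOR attains it. For point schedules that are independent of the initial error, the same limitation holds for the total work, up to a factor $O(\log^2\kappa)$.

Two points are not settled here. We do not know whether the constant $(s-2)/2$ remains optimal when only positive definite matrices are admitted. We also do not know whether the logarithms or the exponential order in Theorem 3.7 can be avoided. No claim is made for parameters outside $[0,2]$.
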